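\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\def\ff{{\mathbb F}}
\def\zz{{\mathbb Z}}
\def\fqw{\left(\ff_q^M\right)^\infty}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title{\bf A Short Proof of the Vielhaber--Canales Theorem on the
Linear Complexity of Multisequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $I$ and $S$ be the lower and upper limits of $L_a(n)/n$, where $L_a$ is
the linear complexity profile of $a\in\fqw$. Vielhaber and Canales proved that
\[
\frac{M}{M+1}\le S\le 1\quad\text{and}\quad M(1-S)\le I\le 1-\frac SM
\]
whenever each of the $M$ sequences has infinitely many nonzero discrepancies,
and that every such pair $(I,S)$ belongs to $2^{\aleph_0}$ multisequences.
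We give a short proof of both statements from the definitions. The bounds
come from two dimension counts. The examples come from a three--term
recursion, whose profile is read off from one determinant.

{\bf Keywords:} Linear complexity, multisequence, transference principle,
continued fraction.
\end{abstract}

\section{Introduction}

To a multisequence $a=(a_{m,t})\in\fqw$ we attach the vector
\[
G=(G_1,\dots,G_M),\qquad G_m=\sum_{t=1}^\infty a_{m,t}x^{-t}.
\]
Its linear complexity $L(n)=L_a(n)$ is the least degree of a nonzero
$v\in\ff_q[x]$ such that, for some $u\in\ff_q[x]^M$, all entries of $G-u/v$
have degree below $-n$. Put
\[
I:=\liminf_{n\to\infty}\frac{L(n)}{n},\qquad
S:=\limsup_{n\to\infty}\frac{L(n)}{n}.
\]
The main theorem of Vielhaber and Canales \cite{VC} says that
\begin{equation}\label{main}
\frac{M}{M+1}\le S\le 1,\qquad M(1-S)\le I\le 1-\frac SM
\end{equation}
if every $G_m$ is {\it active}, that is, has infinitely many nonzero
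discrepancies, and that each solution of \eqref{main} is attained by
$2^{\aleph_0}$ multisequences.

Their proof rests on the multi--Strict Continued Fraction Algorithm (mSCFA)
of Dai and Feng \cite{DF}. They turn its update rules into the
Battery--Discharge--Model, bound the batteries, and steer the model along
hexagonal trajectories, with modifications for $S=M/(M+1)$ and $S=1$.
The proof below never expands a given multisequence into a continued fraction,
so it needs neither the mSCFA nor the model. It quotes no result beyond linear
algebra, and one construction covers all pairs $(I,S)$.

Section 2 contains the definitions. In Section 3 we obtain \eqref{main} by
solving two linear systems with more unknowns than equations. In Section 4 we
write down a multisequence, with all series active, for each solution of
\eqref{main}. Section 5 counts these multisequences. The further statements
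in \cite{VC} on measure and Hausdorff dimension are not treated here.

The theorem answered a question of Dai, Imamura, and Yang \cite{DIY}; for
$M=1$ see \cite{DJIG}. Several of the ideas we use are older. With
$I=1/(1+\lambda)$ and $S=\omega/(1+\omega)$, the bounds on $I$ take the form
of Khintchine's transference inequalities \cite{Kh}, and Section 3 adapts the
classical box principle approach to them. The recursion in Section 4 is an
m--continued fraction of Dai, Wang, and Ye with monomial partial quotients.
Lemma~\ref{profile} is a special case of their results
\cite[Theorems 6.1, 6.2, 6.4]{DWY}, for which we give a short direct proof.
Roy \cite{Roy} solved a more general spectrum problem over the reals by
parametric geometry of numbers, a theory which Roy and Waldschmidt \cite{RW}
carried over to power series using successive minima and compound bodies.
Both \cite{VC} and \cite{Roy} join blocks that begin and end in a balanced
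state, and so do we. Our two blocks correspond to degenerate hexagons of
\cite{VC}. As in \cite{Roy}, different limits are attained in different blocks.

\section{Best Approximations and Discrepancies}

A {\it position} is a pair $(m,n)$ with $1\le m\le M$ and $n\in\zz$. Positions
are ordered first by $n$ and then by $m$, and $\pi^-$ is the predecessor of
$\pi$. The coefficient of a vector $E\in\ff_q((x^{-1}))^M$ at $(m,n)$ is the
coefficient of $x^{-n}$ in $E_m$. Let $\pos(E)$ be the first position with a
nonzero coefficient, and $\pos(0):=\infty$. This is the indexed valuation of
\cite{DWY}. Multiplication by a polynomial of degree $h$ moves $\pos(E)$ from
$(m,n)$ to $(m,n-h)$, and $\pos(E+E')=\pos(E)$ if $\pos(E')>\pos(E)$.

\begin{definition} {\it Best Approximations}\\
For each position $\pi\ge(M,0)$ choose $R_\pi=u/v$, with $u\in\ff_q[x]^M$ and
$0\ne v\in\ff_q[x]$, such that $\pos(G-R_\pi)>\pi$ and $\deg v$ is minimal.
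Call this degree $\ell(\pi)$.
\end{definition}

The function $\ell$ is nondecreasing, and $\ell(M,n)=L(n)\le n$ (take $v=x^n$).

\begin{definition} {\it Discrepancies and Active Series}\\
For $\pi>(M,0)$, the discrepancy $\delta(\pi)$ is the coefficient of
$G-R_{\pi^-}$ at $\pi$, the error made in predicting the next symbol. The
series $G_m$ is {\it active} if $\delta(m,n)\ne0$ for infinitely many $n$.
\end{definition}

Two facts are immediate from the definitions:
\begin{gather}
\pos(R_\pi-R_{\pi^-})\ge\pi,\ \text{with equality if }\delta(\pi)\ne0,
\label{diff}\\
\ell(\pi)>\ell(\pi^-)\ \Longrightarrow\ \delta(\pi)\ne0.\label{jump}
\end{gather}

Everything below holds for every choice of the $R_\pi$, in particular for the
choice made by the mSCFA, which is used in \cite{VC} to define active
series.\footnote{The minimality of the mSCFA at the positions $(M,n)$ implies
its minimality at every $(m,n)$. It reads the symbols in order and never lowers
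the degree, so it suffices to run it on the expansion of a best approximation
for $(m,n)$.}

\section{Lower and Upper Limit I:\\ Bounds from Two Dimension Counts}

The first count finds a common denominator, the second a linear relation.

\begin{lemma}\label{count}
$(i)$ For every integer $k\ge1$ there is an $N$ with $L(N)\le Mk$ and
$N-L(N)\ge k$.

$(ii)$ Suppose that all series are active, or that $1,G_1,\dots,G_M$ are
linearly independent over $\ff_q(x)$. Then for every $n\ge1$ there is an $N>n$
with $N-L(N)\le L(n)/M$.
\end{lemma}

\begin{proof}
$(i)$ Some $v\ne0$ of degree at most $Mk$ makes the coefficients of
$x^{-1},\dots,x^{-k}$ vanish in every $vG_m$, since these are $Mk$ linear
conditions on $Mk+1$ unknowns. Let $u$ be the polynomial part of $vG$ and
$N:=k+\deg v$. The entries of $G-u/v$ have degree below $-N$, so
$L(N)\le\deg v$.

$(ii)$ Let $R_{(M,n)}=u/v$ with $\deg v=L(n)$, and put
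$D:=\lfloor L(n)/M\rfloor$. As $M(D+1)>\deg v$, there is a nonzero
$p\in\ff_q[x]^M$ with entries of degree at most $D$ and
$p\cdot u\equiv0\pmod v$. Thus $p_0:=p\cdot R_{(M,n)}$ is a polynomial.

We claim that $p\cdot R_\pi\ne p_0$ for some $\pi>(M,n)$. If all series are
active, let $m$ be the last index for which $\deg p_m$ is maximal, and take
$\pi=(m,t)$ with $t>n$ and $\delta(\pi)\ne0$. By \eqref{diff}, the $m$-th
summand of $p\cdot(R_\pi-R_{\pi^-})$ has larger degree than all the others.
So $p\cdot R_\pi\ne p\cdot R_{\pi^-}$, which gives the claim. In the
independent case the claim holds because $p\cdot R_\pi\to p\cdot G\ne p_0$.

Let now $\pi=(j,N)$ be the first position after $(M,n)$ with
$p\cdot R_\pi\ne p_0$. Then
\[
0\ne p\cdot R_\pi-p_0=p\cdot(R_\pi-R_{\pi^-}).
\]
This rational function has a denominator of degree $\ell(\pi)\le L(N)$, so its
degree is at least $-L(N)$. By \eqref{diff}, its degree is at most $D-N$.
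Hence $N-L(N)\le D$.
\end{proof}

\begin{theorem}\label{bounds}
If all series are active, or if $1,G_1,\dots,G_M$ are linearly independent
over $\ff_q(x)$, then $I$ and $S$ satisfy \eqref{main}.
\end{theorem}

\begin{proof}
a) $M(1-S)\le I$: With $N>n$ from Lemma~\ref{count}$(ii)$ we have
$L(n)/n\ge M(1-L(N)/N)$. Let $n\to\infty$.

b) $I\le 1-S/M$: Fix $\beta>1-I$. For large $n$, take $N$ from
Lemma~\ref{count}$(i)$ with $k=\lceil\beta n\rceil$. Then $N\ge k$ is large as
well, so
\[
\beta n\le k\le N-L(N)\le\beta N.
\]
Thus $n\le N$ and $L(n)\le L(N)\le M\lceil\beta n\rceil$. This gives
$S\le M\beta$, and hence $S\le M(1-I)$.

c) $M/(M+1)\le S\le1$: We have $S\ge I\ge M(1-S)$ by a), and $L(n)\le n$.
\end{proof}

The case of an arbitrary multisequence (cf.~\cite[Theorem 7]{VC}) follows.

\begin{theorem}\label{general}
Let $K+1$ be the dimension of the $\ff_q(x)$--span of $1,G_1,\dots,G_M$.
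If $K\ge1$, then \eqref{main} holds with $K$ in place of $M$. If $K=0$, then
$I=S=0$.
\end{theorem}

\begin{proof}
For $K=0$, the vector $G$ is rational and $L$ is bounded. Otherwise let $a'$
consist of $K$ of the sequences whose series, together with $1$, form a basis
of the span. Write all $G_m$ in this basis over a common denominator, and let
$c$ bound the degrees of the polynomials that occur. Substituting an
approximation for $a'$ into these expressions gives
$L_a(n)\le L_{a'}(n+c)+c$. Also $L_{a'}(n)\le L_a(n)$. So $a$ and $a'$ have the
same $I$ and $S$, and Theorem~\ref{bounds} applies to $a'$.
\end{proof}

\section{Lower and Upper Limit II:\\ A Recursion Attaining Every Allowed Pair}

We first produce multisequences whose complexity jumps at prescribed
positions, and then choose the positions.

\begin{definition} {\it Schedule}\\
Integer counters $w_1,\dots,w_M$ start at $0$. Step $k=1,2,\dots$ raises one
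counter, $w_{m_k}$, from its current value $f_k$ to a value $g_k>f_k$. Let
$d_k$ be the sum of the counters after step $k$, with $d_0=0$, and put
\[
n_k:=d_{k-1}+g_k=d_k+f_k,\qquad \pi_k:=(m_k,n_k),\qquad \pi_0:=(M,0).
\]
The steps form a {\it schedule} if $n_k<n_{k+1}$, equivalently $f_k<g_{k+1}$,
for all $k\ge1$.
\end{definition}

The counters play the part of the auxiliary degrees of the mSCFA. In the next
recursion, $v_k,y_m\in\ff_q[x]$ and $u_k,z_m\in\ff_q[x]^M$, and $e_m$ is the
$m$-th unit vector.

\begin{algorithm}\label{alg}
{\tt convergents} (cf.~\cite{DWY})\\
{\tt INPUT} a schedule\\
$(v_0,u_0):=(1,0)$; $(y_m,z_m):=(0,e_m)$, $1\le m\le M$\\
{\tt FOR} $k:=1,2,\dots$\\
\hspace*{6mm} $m:=m_k$\\
\hspace*{6mm} $(v_k,u_k):=x^{g_k-f_k}(v_{k-1},u_{k-1})+(y_m,z_m)$\\
\hspace*{6mm} $(y_m,z_m):=(v_{k-1},u_{k-1})$\\
{\tt ENDFOR}
\end{algorithm}

\begin{lemma}\label{profile}
For every schedule, the vectors $C_k:=u_k/v_k$ converge to the vector $G$ of a
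multisequence with $\ell(\pi)=d_k$ for $\pi_k\le\pi<\pi_{k+1}$, $k\ge0$.
\end{lemma}

\begin{proof}
Each $y_m$ is zero or an earlier $v_j$, so $\deg v_k=d_k$ by induction. We
show that after step $k$, for every $R\in\ff_q(x)^M$,
\begin{equation}\label{inv}
\pos(R-C_k)>\pi_k\ \Longrightarrow\ \pos(y_mR-z_m)=(m,w_m)\ \text{ for all }m.
\end{equation}
This is clear for $k=0$. Assume it for $k-1$, and let $m=m_k$. With the old
pair $(y_m,z_m)$, the recursion gives $v_k(C_{k-1}-C_k)=y_mC_{k-1}-z_m$. This
vector has position $(m,f_k)$ by the induction hypothesis, so
\begin{equation}\label{conv}
\pos(C_k-C_{k-1})=(m,f_k+d_k)=\pi_k.
\end{equation}
If $\pos(R-C_k)>\pi_k$, it follows that $\pos(R-C_{k-1})=\pi_k>\pi_{k-1}$. So
\eqref{inv} persists for the unchanged pairs. For the new pair,
$y_mR-z_m=v_{k-1}(R-C_{k-1})$ has position $(m,n_k-d_{k-1})=(m,g_k)$, as
required.

By \eqref{conv}, the $C_k$ converge to a vector $G$ with
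$\pos(G-C_k)=\pi_{k+1}$. As $C_0=0$, only negative powers of $x$ occur in $G$.
The approximation $C_k$ shows that $\ell(\pi)\le d_k$ for $\pi<\pi_{k+1}$.

It remains to show $\ell(\pi_k)\ge d_k$. Let $R=u/v$ with $\pos(G-R)>\pi_k$, so
that \eqref{inv} applies to $R$, and consider
\[
\Delta:=\det(y_1R-z_1,\dots,y_MR-z_M).
\]
If we multiply the $m$-th column by $x^{w_m}$ for each $m$, then by \eqref{inv}
all entries lie in $\ff_q[[x^{-1}]]$, and their constant terms form a
triangular matrix with nonzero diagonal. Hence $\Delta\ne0$ and
$\deg\Delta=-\sum_mw_m=-d_k$. On the other hand, when $\Delta$ is expanded by
multilinearity, the terms containing $R$ more than once vanish. So $v\Delta$
is a nonzero polynomial, and $\deg v\ge d_k$.
\end{proof}

In particular, $L(n)=d_k$ for $n_k\le n<n_{k+1}$. On this interval $L(n)/n$
decreases from $d_k/n_k$ to within $1/n_{k+1}$ of $d_k/n_{k+1}$. Therefore
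\begin{equation}\label{limits}
\limsup_{n\to\infty}\frac{L(n)}n=1-\liminf_{k\to\infty}\frac{f_k}{n_k},\qquad
\liminf_{n\to\infty}\frac{L(n)}n=1-\limsup_{k\to\infty}\frac{g_k}{n_k}.
\end{equation}

{\it Choice of the schedule}: Let $(I,S)$ now be any solution of \eqref{main}.
Then $I\le1-S/M\le M/(M+1)$, and so
\begin{equation}\label{chain}
0\le 1-S\le\frac IM\le\frac1{M+1}\le\frac SM\le1-I.
\end{equation}
Hence the numbers
\[
\rho:=\frac{1-I}{I/M},\qquad \sigma:=\frac{S/M}{1-S}
\]
lie in $[1,\infty]$, a zero denominator giving $\infty$. Take integers
$0=t_0<t_1<\cdots$ such that $t_{i+1}/t_i$ tends to $\rho$ along the even $i$
and to $\sigma$ along the odd $i$. For instance, we may take
\begin{equation}\label{ti}
t_{i+1}:=\lfloor r_it_i\rfloor+\varepsilon_i,\qquad
\varepsilon_i\in\{1,2\}\ \text{arbitrary},
\end{equation}
where $r_i=\min(\rho,i+1)$ for even $i$ and $r_i=\min(\sigma,i+1)$ for odd $i$.

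Round $i=0,1,\dots$ raises all counters from $t:=t_i$ to $T:=t_{i+1}$. It has
two parts:

\noindent {\it Leap}: Raise $w_1$ from $t$ to $T$ in a single step.

\noindent {\it Walk}: For $s=t,\dots,T-1$, raise $w_2,\dots,w_M$ in turn from
$s$ to $s+1$. (For $M=1$ the walk is empty.)

In even rounds the leap comes first, and in odd rounds the walk comes first.
The steps are thus as follows, with $t\le s<T$ and $2\le m\le M$:
\[
\begin{array}{l|c|c|c|l}
&m_k&f_k&g_k&n_k\\ \hline
\text{even round, leap}&1&t&T&T+Mt\\
\text{even round, walk}&m&s&s+1&T+Ms+m-1\\ \hline
\text{odd round, walk}&m&s&s+1&t+Ms+m-1\\
\text{odd round, leap}&1&t&T&t+MT
\end{array}
\]
Within a round the $n_k$ increase, and from one round to the next we have
$f_k<T<g_{k+1}$. So this is a schedule.

{\it Example}: For $M=3$, $I=0.6$, $S=0.85$, the parameters illustrated in
\cite{VC}, we get $\rho=2$ and $\sigma=17/9$. In an even round from $9$ to
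$18$, the complexity leaps at $n=45$ from $27=0.6\,n$ to $36$. In an odd round
from $18$ to $34$, it leaps at $n=120$ from $86$ to $102=0.85\,n$.

\begin{theorem}\label{exist}
Let $(I,S)$ satisfy \eqref{main}. For the schedule above, Algorithm~\ref{alg}
yields a multisequence with all series active, $\liminf L(n)/n=I$, and
$\limsup L(n)/n=S$.
\end{theorem}

\begin{proof}
By Lemma~\ref{profile} and \eqref{jump}, $\delta(\pi_k)\ne0$ for all $k\ge1$.
Every counter is raised in every round, so all series are active.

By the choice of $\rho$ and $\sigma$, the pairs $(f_k/n_k,\,g_k/n_k)$ at the
even and at the odd leaps satisfy, respectively,
\[
\frac{(t,T)}{T+Mt}\to\Bigl(\frac IM,\,1-I\Bigr),\qquad
\frac{(t,T)}{t+MT}\to\Bigl(1-S,\,\frac SM\Bigr).
\]
During a walk, both $f_k/n_k$ and $g_k/n_k$ equal $s/(T+Ms)+O(1/t)$ in an even
round and $s/(t+Ms)+O(1/t)$ in an odd round. These two fractions increase with
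$s\in[t,T]$, so
\[
\frac t{T+Mt}\le\frac s{T+Ms}\le\frac1{M+1}\le\frac s{t+Ms}\le\frac T{t+MT}.
\]
By \eqref{chain}, all limit points of $f_k/n_k$ and of $g_k/n_k$ therefore lie
in $[1-S,\,1-I]$. The odd leaps give $\liminf f_k/n_k=1-S$, and the even leaps
give $\limsup g_k/n_k=1-I$. Now apply \eqref{limits}.
\end{proof}

\section{Cardinality}

\begin{theorem}\label{card}
Every pair $(I,S)$ satisfying \eqref{main} is attained by exactly
$2^{\aleph_0}$ multisequences in $\fqw$ with all series active.
\end{theorem}

\begin{proof}
The choices of $(\varepsilon_i)$ in \eqref{ti} give $2^{\aleph_0}$ different
sequences $(t_i)$. The multisequence of Theorem~\ref{exist} determines $(t_i)$:
by Lemma~\ref{profile}, the successive jumps of $\ell$ at positions of the form
$(1,n)$ have the heights $t_{i+1}-t_i$. Finally, $\fqw$ has only
$2^{\aleph_0}$ elements.
\end{proof}

Appending $M-K$ zero sequences to a multisequence with $K$ components does not
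change its profile. So for each $1\le K\le M$, every pair allowed by
Theorem~\ref{general} is also attained by $2^{\aleph_0}$ elements of $\fqw$.

\section*{Conclusion}

Theorems \ref{bounds}, \ref{exist}, and \ref{card} together are the main
theorem of \cite{VC}. When all series are active, the upper bound on $I$ comes
from a common denominator of small degree, and the lower bound from a linear
relation of small degree that later approximations must break. To attain any
allowed pair it is enough to alternate two kinds of rounds, one fixing $I$ and
the other fixing $S$.

\end{document}
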